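\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage{enumitem,hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\obj}{\Phi_{\mathrm{obj}}}
\newcommand{\rel}{\Phi_{\mathrm{rel}}}
\newcommand{\ip}{\mathrm{ip}}

\title[On Training Graph Neural Networks for MILPs]{On Training Graph Neural Networks for Mixed-Integer Linear Programs: The Integrality Gap Is the Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
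Random vertex features make graph neural networks (GNNs) universal for mixed-integer linear programs (MILPs). We ask whether gradient training can find the networks promised by this theorem, and show that the answer is governed by the integrality gap. From any binary program we construct two instances whose normalized optimal values reproduce the gap between the program and its knapsack relaxation. A GNN of polynomial size fits both instances. Yet gradient descent from a Gaussian initialization with zero output layer needs $n^{\Omega(\log n)}$ steps to improve noticeably on a constant prediction, and so do two kinds of noisy training. This holds for any fixed number of message-passing layers, at every polynomial width, and with virtual nodes. On the standard cycle example the bound is exponential. Conversely, on covering and packing programs of bounded degree, a GNN of constant size learns to match the linear relaxation in a constant number of steps. For these classes, the best error that such gradient descent can guarantee in polynomial time is exactly half of the additive integrality gap. The proof reduces each Gaussian pooling layer, whatever its width, to a short three-party communication protocol.
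\end{abstract}

\maketitle

\section{Introduction}

Solvers for mixed-integer linear programming (MILP) make many heuristic decisions. Since the work of Gasse et al.~\cite{gasse}, it has become common to delegate some of them to a shallow graph neural network (GNN) that reads the constraint--variable graph of the instance.

Chen, Liu, Wang, Lu and Yin \cite{milp} gave this approach a representation theory. GNNs can represent the basic characteristics of linear programs \cite{lp}, but they confuse certain feasible and infeasible MILPs, which are called \emph{foldable}. The obstruction disappears when a random number is appended to every vertex, and then one message-passing layer suffices. The authors of \cite{milp} also point to a difficulty. A single random vector, reused for all instances, is easy to train with but ties the model to one size. Independent draws make training hard. They leave this trade-off open. Since a network is only useful if it can be found, we study the following questions:
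\begin{align}
&\text{Can gradient training find the GNNs that random features make available?}\tag{Q1}\label{q1}\\
&\text{Does it help to draw or reuse the features in a different way?}\tag{Q2}\label{q2}\\
&\text{How accurately can optimal values be learned in polynomial time?}\tag{Q3}\label{q3}
\end{align}

Earlier theory of random features mostly concerns \emph{\textbf{representation}}. Positive results appear in \cite{abboud,sato,gonon}. Loukas \cite{loukas} proves lower bounds on depth times width. Nerem et al.~\cite{nerem} rule out universality across sizes when the Lipschitz constant is independent of the size. For MILPs without random features, see also \cite{branch,jahin}. These limitations do not affect networks that are wide and steep enough to represent the target. Training difficulties with random features have been observed experimentally \cite{abboud,bechler}.

Lower bounds on \emph{\textbf{training}} usually hide the target in a large family of nearly orthogonal functions \cite{sss,abbesandon}, sometimes generated by a symmetry of the initialization \cite{symmetry}. Abbe et al.~\cite{globality} use such a symmetry to treat a variant of the one-versus-two-cycles task for Transformers. Our datasets consist of two known instances, so no target is hidden. Closest to our setting is the method of initial alignment \cite{inal,parity}. In \cite{parity} it shows that two-layer Gaussian networks, trained by noisy gradient descent on the correlation loss, fail on a fixed parity. We need an alignment bound for deep GNNs of arbitrary width, and we also treat the square loss.

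\paragraph{\textbf{Our contributions}}
Below, $n$ is the number of variables, $L$ the number of message-passing layers, and $r$ the number of global pooling steps. The architecture of \cite{milp} has $r=1$, and virtual nodes increase $r$.
\begin{itemize}[leftmargin=*]
\item (No initial signal) On all even $N$-lifts of a MILP of girth $g$, the mean outputs of a randomly initialized GNN agree up to $N^{-\Omega(g/(Lr))}$, times a factor depending on its size. The local maps and the readout can be arbitrary Lipschitz functions, and the features can have any exchangeable law (Theorem~\ref{thm:plateau}).
\item (Slow training) Consequently gradient descent, Gibbs-preserving dynamics and noisy stochastic gradient descent all stall (Section~\ref{sec:train}). On a scaled-up version of the example of \cite{milp} they need $\exp(\Omega(n/(Lr)))$ steps, although a network of polynomial size with $L=r=1$ fits the data. For these methods the answer to \eqref{q1} is negative, and no exchangeable way of resampling the features changes it.
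\item (An exact threshold) Every gap between a binary program and its knapsack relaxation produces a dataset that takes $n^{\Omega(\log n/(Lr))}$ steps (Theorem~\ref{thm:gap}). For covering and packing classes a matching positive result answers \eqref{q3}: the attainable error is half of the integrality gap of the linear relaxation (Theorem~\ref{thm:threshold}).
\end{itemize}

Linear relaxations are known to mark the limit of constant-time algorithms \cite{yoshida} and of multi-pass streaming algorithms \cite{fmw}. Those algorithms cannot access enough of the input. Our networks can pool the entire instance, and the limit comes from training. The main new step is to show that in a second moment computation a Gaussian pooling layer transmits only two numbers, and that three players in the number-on-forehead model can compute them. We combine this with the discrepancy method of Babai, Nisan and Szegedy \cite{bns} and a permutation program in the style of Barrington \cite{barrington}.

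Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:plateau} contains the bound at initialization, Section~\ref{sec:train} its consequences for training, and Section~\ref{sec:gap} the threshold. Section~\ref{sec:conclusion} states what remains open. All proofs are in the appendices. We have not optimized constants.

\section{Preliminaries}\label{sec:prelim}

\subsection{MILP-graphs and their lifts}
As in \cite{milp}, we identify the program
\[
\min\ c^\top x\quad\text{s.t.}\quad Ax\circ b,\quad l\le x\le u,\quad x_j\in\mathbb Z\ \ (j\in I)
\]
with a bipartite graph $G$. Row $i$ is a vertex with features $(b_i,\circ_i)$. Variable $j$ is a vertex whose features are its cost, bounds and type. Each nonzero $A_{ij}$ is a weighted edge. The optimal value is $\obj(G)$, which is $+\infty$ for an infeasible program.

\begin{definition}[Even lift]
Let $B$ be a MILP-graph and $N\ge4$. Choose a permutation $\sigma_{uv}$ of $[N]$ for each edge $uv$, with $\sigma_{vu}=\sigma_{uv}^{-1}$. The \emph{$N$-lift} $B^\sigma$ has vertices $(v,i)$, $i\in[N]$, and joins $(u,i)$ to $(v,\sigma_{uv}(i))$. Features and weights are inherited from $B$. The lift is \emph{even} if every $\sigma_{uv}$ is a product of double transpositions $(i_1\,i_2)(i_3\,i_4)$ on four distinct points.
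\end{definition}

For $N\ge5$ this says that all $\sigma_{uv}$ are even permutations. The \emph{trivial} lift consists of $N$ disjoint copies of $B$. All $N$-lifts of $B$ are foldable, and a GNN without random features gives the same output on all of them.

\subsection{Graph neural networks with random features}
Each vertex receives an additional feature, and $\omega$ denotes the collection of these. The law of $\omega$ must be the same for all lifts of $B$. It must also be invariant under separate permutations of the \emph{fibers} $\{v\}\times[N]$, with the possible exception of one fiber. Examples are independent uniform numbers, randomly assigned identifiers, and one fixed vector applied to a randomly reordered instance. The exceptional fiber lets us mark a variable.

A network has $L\ge1$ message-passing layers. In \cite{milp} these update the states of rows and variables by
\begin{equation}\label{eq:mp}
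s_i\leftarrow p_1\Big(s_i,\sum_jA_{ij}\,p_2(t_j)\Big),\qquad
t_j\leftarrow p_3\Big(t_j,\sum_iA_{ij}\,p_4(s_i)\Big).
\end{equation}
Our lower bounds allow any update that depends on a vertex's state and on the multiset of neighboring states and edge weights. Between or after these layers come $r\ge1$ \emph{pooling steps}. In step $t$ each vertex $v$ computes a vector $h_{t,v}$ from its state, and the network forms
\[
S_t=\sum_vh_{t,v},\qquad U_t=W_tS_t .
\]
The matrix $W_t$ has at most $d$ rows and is used nowhere else. It is the first linear layer of a readout or of a virtual node. All later maps may depend on $U_t$. The output is
\[
F=\langle a,f_\theta(G,\omega)\rangle,\qquad f_\theta(G,\omega)=\phi(U_1,\dots,U_r)\in\bR^k .
\]
The vector $\theta\in\bR^D$ lists the entries of the $W_t$ and all other trainable weights except $a$. It is initialized from the standard Gaussian measure $\gamma$. Scale factors, and any fixed or pretrained components, are regarded as part of the maps.

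We measure a network in two ways. First, fix all weights other than the $W_t$, and regard $h_{t,v}$ as a function of $U=(U_1,\dots,U_{t-1})$. Let $\lambda\ge\sqrt d$ be such that, for all $t$, all $N$-lifts of $B$ and all possible $\omega$,
\begin{equation}\label{eq:lip}
\sum_v\|h_{t,v}(0)\|\le\lambda,\qquad
\sum_v\|h_{t,v}(U)-h_{t,v}(U')\|\le\lambda\sum_{s}\|U_s-U'_s\|,
\end{equation}
and such that the same two bounds hold for the single map $\phi$. Put $\Lambda=(\bE_\gamma\lambda^{4r+2})^{1/(4r+2)}$. This applies to ReLU networks as well as smooth ones.

Second, let $M\ge1$. We call the network \emph{$(M,p)$-analytic} if the following holds for all $\theta_0$ outside a set of $\gamma$-measure at most $p$: for every input, $\theta\mapsto f_\theta$ extends holomorphically to the complex ball of radius $1/M$ around $\theta_0$, with norm at most $M$.

\begin{definition}[Standard network]
A network is \emph{standard} if its maps are $\tanh$ perceptrons of a common width $w\le\mathrm{poly}(n)$, it has $O(\log n)$ affine layers in total, and the weights and biases of each layer are entries of $\theta$ divided by $\sqrt w$.
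\end{definition}

\begin{lemma}\label{lem:standard}
On instances with bounded degrees, data and features, a standard network has $\log\Lambda=O(\log n\cdot\log 2r)$. For every $\tau\ge2$ it is $(M,p)$-analytic with $\log M=O((r+\log\tau)\log n)$ and $p=O(\log n)e^{-\tau^2/2}$.
\end{lemma}

\subsection{Datasets and losses}\label{sec:loss}
In the lower bounds, a dataset is a finite list of even $N$-lifts of one base $B$, with labels $y\in[-1,1]$. Labels are always centered to have mean zero. The loss $\ell(F,y)$ is $\frac12(F-y)^2$, or $\log(1+e^{-yF})$ when $y=\pm1$. Averaging over the dataset and over $\omega$, define
\[
\calL(\theta,a)=\bE\,\ell(F,y),\qquad \calL_*=\bE\,\ell(0,y),\qquad C(\theta)=\bE\,[y f_\theta(G,\omega)] .
\]
Thus $\calL$ is the loss with resampled features. The number $\calL_*$ is the loss of the best constant, and so of the best GNN without random features. Since $0\le\partial_F^2\ell\le1$,
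\begin{equation}\label{eq:convex}
-|\langle a,C(\theta)\rangle|\ \le\ \calL(\theta,a)-\calL_*\ \le\ |\langle a,C(\theta)\rangle|+\tfrac12\bE F^2 .
\end{equation}

\section{Randomly Initialized GNNs Cannot Tell Lifts Apart}\label{sec:plateau}

The datasets that we use are easy to represent.

\begin{proposition}\label{prop:rep}
Let $B$ have no empty rows and take its data from a fixed finite set. Let $G_0$ be its trivial $N$-lift and $G_1$ an $N$-lift not isomorphic to $G_0$. With independent uniform features, for every fixed $\epsilon>0$ there are weights of polynomial magnitude for a standard network with $L=r=k=1$ such that
\[
\bE_\omega\big(f_\theta(G_0,\omega)-1\big)^2+\bE_\omega\big(f_\theta(G_1,\omega)+1\big)^2\le\epsilon .
\]
\end{proposition}

The next theorem shows that such weights are surrounded by a very large region without signal.

\begin{theorem}\label{thm:plateau}
Let $B$ have girth at least $g$, and suppose $\mu=\lfloor (g-2)/(20L)\rfloor\ge1$. Let $G,G'$ be even $N$-lifts of $B$, each with $Z$ nonzeros. Then
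\begin{equation}\label{eq:delta}
\bE_{\theta\sim\gamma}\big\|\bE_\omega f_\theta(G,\omega)-\bE_\omega f_\theta(G',\omega)\big\|^2\le\delta^2,
\qquad \delta:=Z\,(16\Lambda)^{2r+1}N^{-\mu/(320r)} .
\end{equation}
In particular, $\bE_\gamma\|C(\theta)\|^2\le\delta^2$ for every dataset as in Section~\ref{sec:loss}.
\end{theorem}

The width enters only through $\Lambda$. The vector $S_1$ may contain the whole constraint matrix, and $\phi$ may have any depth. The proof uses no randomness in the weights other than that of $W_1,\dots,W_r$.

\paragraph{\textbf{The cycle example}}
For odd $h$, let $B$ be the binary program with rows $x_j+x_{j+1}=1$, $j\in\mathbb Z/h$. Its girth is $2h$. The trivial $4$-lift consists of four odd cycles and is infeasible. Putting $(1\,2)(3\,4)$ on one edge gives two even cycles, which is feasible. For $h=3$ these are two copies of the pair in \cite[Lemma~3.2]{milp}. With $n=4h$, every standard network has
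\begin{equation}\label{eq:cycle}
\delta=\exp\big(-\Omega(n/(Lr))\big).
\end{equation}

\begin{remark}[Branching]
Use one double transposition with $N=5$. The result is a single instance with one odd and two even cycles. Branching on a variable of the odd cycle makes both linear relaxations infeasible. Branching elsewhere closes neither child. Mark one variable and include its state in the last pooled vector, as in the node-level readout of \cite{milp}. The choice of the double transposition decides which kind of variable is marked. So \eqref{eq:cycle} also applies to learning the good branching variable of this one instance.
\end{remark}

\begin{remark}[Unfoldable instances]
Add independent uniform perturbations to the costs in the cycle example. The instances become unfoldable almost surely, and their feasibility does not change. The perturbations are an admissible choice of $\omega$. Hence the bound also holds for GNNs without random features on this distribution of unfoldable MILPs.
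\end{remark}

\section{Training with Resampled and with Fixed Features}\label{sec:train}

Fix a dataset as in Section~\ref{sec:loss}, and assume that the number $\delta$ in \eqref{eq:delta} is at most $1$. For an $(M,p)$-analytic network, put
\[
\varrho=\frac1{64MD^2},\qquad \bar\delta=800\,M^2D^2\delta^{1/8}.
\]
We first consider training without noise.

\begin{theorem}[Gradient descent]\label{thm:gd}
Let the network be $(M,p)$-analytic. Start from $\theta_0\sim\gamma$ and $a_0=0$, and train any subset of the parameters by gradient descent on $\calL$. Use step sizes at most $\min\{1,1/H\}$, where $H$ bounds $\|\nabla^2\calL\|$ within distance $\varrho$ of the start. With probability at least $1-p-2\sqrt\delta$,
\[
\calL(\theta_t,a_t)\ge\calL_*-\bar\delta\qquad\text{for all }t\le1/\bar\delta .
\]
\end{theorem}

Noise lets the weights travel far from their initial values, but it does not help. The next theorem needs no smoothness. It applies, for instance, to Metropolis-adjusted Langevin and Hamiltonian dynamics.

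\begin{theorem}[Gibbs-preserving dynamics]\label{thm:gibbs}
Suppose $\|f_\theta\|\le1$, and let $\beta,T\ge1$. Let $(\theta_t,a_t)$ be a Markov chain that leaves the measure $e^{-\beta\calL}(\gamma\otimes\mathcal N(0,I_k))$ invariant. Start it from $\gamma\otimes\mathcal N(0,I_k/(1+2\beta))$. The probability that it reaches $\calL\le\calL_*-1/\beta$ within $T$ steps, none of which lowers $\calL$ by more than $1/\beta$, is at most
\[
15\,T\,(1+2\beta)^{k/2}\beta^2\delta^2 .
\]
\end{theorem}

Here $k=1$ corresponds to an arbitrary network with bounded output, followed by a trainable gain. A Metropolis chain can enforce the condition on the steps by rejecting moves that change $\calL$ by more than $1/\beta$.

Our third result allows any batch size. Take $k=1$, $|f_\theta|\le1$, $y=\pm1$ and the loss $1-yf_\theta$. Its mean $1-C(\theta)$ is twice the error of the classifier that answers $+1$ with probability $(1+f_\theta)/2$. Let $g_t$ be its gradient on a fresh minibatch, and consider
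\begin{equation}\label{eq:sgd}
\theta_{t+1}=\sqrt{1-s^2}\,\theta_t-\tfrac12\beta s^2g_t+s\,\xi_t,\qquad \theta_0,\xi_0,\xi_1,\dots\sim\gamma\ \text{independent}.
\end{equation}
This is stochastic gradient descent with weight decay and noise at inverse temperature $\beta\ge1$.

\begin{theorem}[Noisy stochastic gradient descent]\label{thm:sgd}
Let the network be $(M,p)$-analytic, and suppose that $\max\{\beta\bar\delta,\ \beta^2M^4s\}\le(\log(3D/\delta))^{-1/2}$. With probability at least $1-3(T+1)(p+3\sqrt\delta)^{1/4}$, the iterates \eqref{eq:sgd} satisfy $|C(\theta_t)|\le\bar\delta$ for all $t\le T$.
\end{theorem}

On the cycle example, Lemma~\ref{lem:standard} with $\tau=\sqrt n$ shows that $\bar\delta$ and $p$ obey the same bound as $\delta$ in \eqref{eq:cycle}. For standard networks, all three theorems therefore give a training time of $\exp(\Omega(n/(Lr)))$. In the last two we take $k=1$ and $\beta\le\mathrm{poly}(n)$.

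\paragraph{\textbf{Fixed features}}
The alternative to resampling is to draw $K$ feature vectors once and use each of them for both instances. The experiments in \cite{milp} use $K=1$. Training can then be fast.

\begin{proposition}\label{prop:fixed}
Let $G_0,G_1$ be even lifts with distinct $0/1$ matrices and labels $\pm1$, and draw $K$ uniform feature vectors. For every $\epsilon\in(0,\frac12)$ there is a network with $L=r=1$, whose size and constant $\Lambda$ are $\mathrm{poly}(n,K,1/\epsilon)$, with the following property. With probability at least $1-\epsilon$, gradient descent on $a$ brings the square loss on the $2K$ examples below $\epsilon$ in $O(K\log(1/\epsilon))$ steps, and $\|a_t\|\le2\sqrt K$ throughout.
\end{proposition}

This fit says nothing about the programs. By \eqref{eq:convex} and Theorem~\ref{thm:plateau}, with probability at least $1-\delta$ every output layer of norm at most $2\sqrt K$ has $\calL\ge\calL_*-2\sqrt{K\delta}$. Here $\calL$ may be evaluated with fresh features, or with a stored vector after the rows and columns have been shuffled. On the cycle example, no polynomial $K$ makes the trained network noticeably better than a constant on reordered copies of its own training instances.

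\section{The Integrality Gap as a Threshold for Learning}\label{sec:gap}

Hard datasets are not confined to cycles. For a binary program $P$, let $\rel(P)$ be the minimum of $c^\top x$ over the \emph{knapsack closure}
\[
\bigcap_i\operatorname{conv}\{x\text{ binary}:x\text{ satisfies row }i\}.
\]
This relaxation is at least as strong as the linear one. We assume that $P$ has no empty rows and that $\|c\|_\infty\le1$.

\begin{theorem}\label{thm:gap}
Let $P$ be a binary program with $n_0$ variables and $\rel(P)<\obj(P)\le+\infty$. For every $\epsilon>0$ and infinitely many $n$ there are binary programs $G_0,G_1$ with $n$ variables and degrees bounded independently of $n$, using only the costs and row patterns of $P$, such that:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\obj(G_1)/n\le\rel(P)/n_0$ and $\obj(G_0)/n\ge\obj(P)/n_0-\epsilon$. In particular, $G_0$ is infeasible if $P$ is.
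\item A standard network with $L=r=1$ fits the pair as in Proposition~\ref{prop:rep}.
\item The two programs are even lifts of a common base. For every standard network with $Lr^2=o(\log n/\log\log n)$, Theorems~\ref{thm:gd}--\ref{thm:sgd} apply with
\[
\delta,\ \bar\delta,\ p\ \le\ n^{-\Omega(\log n/(Lr))}.
\]
\end{enumerate}
\end{theorem}

For example, let $P$ be the independent set program of a large clique. Then $G_1$ has an independent set of size $n/2$, and $G_0$ has none of size $2\epsilon n$. Training on just these two instances takes superpolynomial time.

To state a converse, fix a finite set of costs in $[-1,1]$ and a finite list of row patterns. Either all patterns have the form $x_{j_1}+\dots+x_{j_q}\ge b$, or all have the form $x_{j_1}+\dots+x_{j_q}\le b$, with distinct variables and integers $0\le b\le q$. The binary programs built from these form a \emph{covering} or \emph{packing class} $\calC$. Each single row defines an integral polytope, so $\rel$ is the value of the linear relaxation. The additive integrality gap of the class is
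\[
\Gamma(\calC)=\sup_{P\in\calC}\frac{\obj(P)-\rel(P)}{n(P)},
\]
where $n(P)$ is the number of variables. We label an instance by its centered value $\obj/n$ and use the square loss. The \emph{error} is the root mean square error $\sqrt{2\calL}$.

\begin{theorem}\label{thm:threshold}
Let $\calC$ be a covering or packing class and let $\epsilon>0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every degree bound there are a standard network with layers \eqref{eq:mp} and mean pooling, a step size and a number $T$, all independent of $n$, such that the following holds with probability at least $1-\epsilon$. On every dataset from $\calC$ obeying the degree bound, $T$ steps of gradient descent on $a$, started at $0$, reach error at most $\Gamma(\calC)/2+\epsilon$. No random features are used.
\item If $\Gamma(\calC)>0$, there are two-instance datasets from $\calC$, of bounded degree and arbitrarily large size $n$, on which some standard network with random features has error at most $\epsilon$. Nevertheless, for every standard network with $Lr^2=o(\log n/\log\log n)$, gradient descent as in Theorem~\ref{thm:gd} has error at least $\Gamma(\calC)/2-\epsilon$ for $n^{\Omega(\log n/(Lr))}$ steps, with probability $1-o(1)$.
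\end{enumerate}
\end{theorem}

Thus random features, virtual nodes, polynomial width and a deep readout together do not improve the worst-case guarantee of a constant-size GNN that only matches the linear relaxation.

\section{Conclusion}\label{sec:conclusion}

Random features let shallow GNNs represent integrality, but the training methods studied here do not discover it in polynomial time. For covering and packing classes, the best guarantee of gradient descent is exactly that of the linear relaxation.

The lower bounds are worst-case statements about the loss under the three stated dynamics. They do not cover Adam, large steps, minibatch training without added noise, or square-loss training from a large initial output. They also exclude softmax attention, normalization across vertices, message-passing depth comparable to the girth, and features computed from the whole instance, such as an optimal basis. It would be interesting to know which of these provably crosses the integrality gap.

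\appendix

\section{Proofs for Sections~\ref{sec:prelim} and~\ref{sec:plateau}}

\begin{proof}[Proof of Lemma~\ref{lem:standard}]
A scaled weight matrix, together with its bias column, has operator norm at most $3+\tau$ except with probability $e^{-\tau^2/2}$. This norm is therefore $O(\sqrt r)$ in $L^{4r+2}$. For given $U$, no pooling enters the computation of $h_{t,v}$. So we can take $\lambda$ to be $\mathrm{poly}(n)$ times a product over the layers of $O(1+\text{norm})$. Independence of the layers gives the bound on $\Lambda$.

Now suppose that all these norms are at most $3+\tau$. On the strip $|\mathrm{Im}\,z|\le\pi/4$ we have $|\tanh z|\le1$ and $|\tanh'z|\le2$. As long as the preactivations stay in this strip, a perturbation is amplified by $O(\tau)$ in an affine layer, by $O(1)$ in an aggregation over neighbors, and by $O(n)$ in a pooling step. By induction over the layers, complex weight perturbations of norm $n^{-O(r)}\tau^{-O(\log n)}$ keep all preactivations in the strip. This gives the bound on $M$.
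\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rep}]
The lift of a connected graph has at most $N$ components, with equality only if it is isomorphic to the trivial lift. So it suffices to count components.

Divide $[0,1]$ into polynomially many equal intervals. With probability at least $1-\epsilon/16$, the features of the variables lie in distinct intervals, at inverse polynomial distance from the endpoints. Each variable computes the indicator vector of its interval. After one layer \eqref{eq:mp}, each row knows the intervals of its variables, and it outputs the indicator of all pairs of them. Pooling these vectors and those of the variables gives a graph on the occupied intervals with the same number of components as the input.

Repeated Boolean squaring computes connectivity. Counting the vertices that come first in their component then decides between $G_0$ and $G_1$. This is a threshold circuit of polynomial size and depth $O(\log n)$ with inverse polynomial margins. Replace its gates by $\tanh$ units of sufficiently large polynomial slope.
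\end{proof}

We turn to Theorem~\ref{thm:plateau}. Let $Q\ge4$ be the largest power of two not exceeding $N$. Let $x,y\in(\bF_Q^\times)^\mu$ and $z\in\bF_Q^\mu$ be independent and uniform. Then
\[
\ip=\sum_{j=1}^\mu x_jy_jz_j
\]
is uniform on $\bF_Q$. A \emph{cylinder intersection} is an event with indicator $c_1(y,z)c_2(x,z)c_3(x,y)$, where the $c_i$ take values in $\{0,1\}$. The first lemma is the argument of \cite{bns}.

\begin{lemma}\label{lem:bns}
Every cylinder intersection $E$ satisfies $|\bP(E\mid\ip=0)-\bP(E\mid\ip=1)|\le N^{1-\mu/16}$.
\end{lemma}

\begin{proof}
Let $\chi$ be a nontrivial additive character of $\bF_Q$. Apply Cauchy--Schwarz twice, first duplicating $x$ and then $y$. This removes $c_1$ and $c_2$, and the remaining copies of $c_3$ do not depend on $z$. Hence
\[
|\bE\,1_E\chi(\ip)|^4\le\bE_{x,x',y,y'}\Big|\bE_z\,\chi\Big(\sum_j(x_j+x'_j)(y_j+y'_j)z_j\Big)\Big|
=\Big(\frac{2Q-3}{(Q-1)^2}\Big)^\mu .
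\]
For $Q=4$ the fraction is $5/9\le7^{-1/4}$. For $Q\ge8$ it is at most $2/(Q-1)\le(2Q)^{-1/4}$. In both cases it is at most $N^{-1/4}$. Finally, $Q(1_{\ip=0}-1_{\ip=1})=\sum_\chi(1-\chi(1))\chi(\ip)$. The trivial character does not contribute, and $\sum_\chi|1-\chi(1)|=Q\le N$.
\end{proof}

Call two lifts $\sigma,\sigma'$ \emph{adjacent} if they agree except on one edge, where $\sigma'_{u_0u}=\tau\sigma_{u_0u}$ for an involution $\tau$ that moves exactly $Q$ points. This does not depend on the orientation of the edge.

\begin{lemma}\label{lem:path}
Any two even lifts are joined by at most $2Z$ steps between adjacent lifts.
\end{lemma}

\begin{proof}
On each edge, the two permutations differ by a product of at most $N$ double transpositions. For $N=4$ this is clear. For $N\ge5$, write the quotient as at most $N/2$ pairs of transpositions, and note that a $3$-cycle is a product of two double transpositions. Next, let $\nu$ be a product of $(Q-4)/2$ disjoint transpositions avoiding $i_1,\dots,i_4$. Then
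\[
(i_1\,i_2)(i_3\,i_4)=\big[(i_1\,i_3)(i_2\,i_4)\nu\big]\,\big[(i_1\,i_4)(i_2\,i_3)\nu\big].
\]
So $2N$ steps per edge of $B$ suffice.
\end{proof}

\begin{lemma}\label{lem:embed}
Let $\sigma,\sigma'$ be adjacent. There are lifts $\sigma[x,y,z]$ of $B$ such that:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item After relabeling within nonexceptional fibers, $\sigma[x,y,z]$ equals $\sigma$ if $\ip=0$ and $\sigma'$ if $\ip=1$.
\item The permutations on the edges inside any ball of radius $L$ in $B$ depend on at most one of $x,y,z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Relabeling each fiber $v$ by $\alpha_v$ replaces $\sigma_{vv'}$ by $\alpha_{v'}\sigma_{vv'}\alpha_v^{-1}$. Let $\mathcal T$ consist of the nonbacktracking paths of length at most $10L\mu$ that start at $u$ and do not begin with the edge $uu_0$. Since $20L\mu+1<g$, this is a tree that avoids $u_0$, and depth in $\mathcal T$ equals distance from $u$ in $B$. It is also disjoint from the corresponding tree at $u_0$. After exchanging $u$ and $u_0$ if necessary, $\mathcal T$ avoids the exceptional fiber.

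Relabel the fibers over $\mathcal T\setminus\{u\}$ so that all tree edges carry the identity. Identify the support of $\tau$ with $\bF_Q$ so that $\tau(i)=i+1$. Let affine maps of $\bF_Q$ fix the other points of $[N]$. Define $w_1,\dots,w_{5\mu}$ by listing, for $j=1,\dots,\mu$, the five maps
\[
i\mapsto x_j^{-1}i,\qquad i\mapsto y_j^{-1}i,\qquad i\mapsto i+z_j,\qquad i\mapsto y_ji,\qquad i\mapsto x_ji .
\]
The composition $w_{5\mu}\cdots w_1$ is translation by $\ip$. To obtain $\sigma[x,y,z]$ from $\sigma$, put $w_q$ on every tree edge directed from depth $2Lq-1$ to depth $2Lq$, for $q=1,\dots,5\mu$.

For (a), set $\alpha_v=w_{5\mu}\cdots w_{q+1}$ if $v\in\mathcal T$ has depth in $[2Lq,2L(q+1))$ with $0\le q<5\mu$. Set $\alpha_v=\mathrm{id}$ elsewhere. This restores the identity on all tree edges and multiplies $\sigma_{u_0u}$ on the left by $w_{5\mu}\cdots w_1$. No other edge meets a relabeled fiber.

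For (b), the distances from $u$ of two vertices in a ball of radius $L$ differ by at most $2L$. Edges carrying $w_q$ and $w_{q'}$ with $q\ne q'$ have endpoints whose distances differ by at least $2L+1$. So a ball meets at most one index $q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plateau}]
Fix all weights except $W=(W_1,\dots,W_r)$. For inputs $X,X'$, each a lift with features, put $\mathcal K(X,X')=\bE_W\langle f(X),f(X')\rangle$. Expanding the square gives
\begin{equation}\label{eq:kernel}
\bE_W\|\bE_\omega f(G,\omega)-\bE_\omega f(G',\omega)\|^2
\le2\sup_{X'}\big|\bE_\omega\mathcal K((G,\omega),X')-\bE_\omega\mathcal K((G',\omega),X')\big| .
\end{equation}
Fix $X'$, and use primes for the quantities computed on it.

\emph{Step 1: each pooling step transmits two numbers.}
Write $S'_t=\|S'_t\|e_t$ with $e_t$ a unit vector, chosen in a fixed way if $S'_t=0$. Put
\[
u_t=\langle S_t,e_t\rangle,\qquad v_t=\|S_t-u_te_t\| .
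\]
The matrix $W_t$ is independent of $W_1,\dots,W_{t-1}$, which determine $S_t$ and $S'_t$. By rotation invariance, the process $(U_t,U'_t)_{t\le r}$ has the same law as the one generated by
\begin{equation}\label{eq:two}
U'_t=\|S'_t\|\,\xi_t,\qquad U_t=u_t\xi_t+v_t\zeta_t,
\end{equation}
where the $\xi_t,\zeta_t$ are independent standard Gaussian vectors. Fix these vectors. Then $f(X')$ and all $e_t$ are fixed and do not depend on $X$. Let $\Psi(X)=\langle f(X),f(X')\rangle$, computed by \eqref{eq:two}. This function is invariant under isomorphisms of $X$, and $\mathcal K(X,X')=\bE_{\xi,\zeta}\Psi(X)$. Put
\[
b_t=(\|\xi_t\|^2+\|\zeta_t\|^2)^{1/2},\qquad \Pi_t=\prod_{s\le t}(1+5\lambda b_s),\qquad \varepsilon=N^{-\mu/(160r)} .
\]

\emph{Step 2: rounding.}
Fix adjacent lifts $\sigma,\sigma'$ and a value of $\omega$, and let $X=(B^{\sigma[x,y,z]},\omega)$. We define a rounded run $\hat U_1,\dots,\hat U_r$. Given $\hat U_1,\dots,\hat U_{t-1}$, let $\hat S_t$ be the resulting pooled vector. By Lemma~\ref{lem:embed}(b) we can group its terms as
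\[
\hat S_t=S^1(x)+S^2(y)+S^3(z).
\]
By \eqref{eq:lip}, $\sum_i\|S^i\|\le R_t:=\lambda(1+\sum_{s<t}\|\hat U_s\|)$. Let $u^i=\langle S^i,e_t\rangle$ and $V^i=S^i-u^ie_t$. With indices modulo $3$, let
\[
q^i=\|V^i\|^2+2\langle V^i,V^{i+1}\rangle .
\]
The two numbers belonging to $\hat S_t$ are $\sum_iu^i$ and $(\sum_iq^i)^{1/2}$. Each of the six numbers $u^i,q^i$ depends on at most two of $x,y,z$. Moreover $|u^i|\le R_t$ and $|q^i|\le R_t^2$.

Round each $u^i$ toward zero to a multiple $\hat u^i$ of $\varepsilon R_t$, and each $q^i$ to a multiple $\hat q^i$ of $\varepsilon^2R_t^2$. There are at most $(3/\varepsilon)^3(3/\varepsilon^2)^3=729\varepsilon^{-9}$ outcomes. Set
\[
\hat U_t=\Big(\sum_i\hat u^i\Big)\xi_t+\Big(\sum_i\hat q^i\Big)_+^{1/2}\zeta_t .
\]
Rounding moves the pair of coefficients by at most $\sqrt{9+3}\,\varepsilon R_t\le4\varepsilon R_t$. The map $S_t\mapsto(u_t,v_t)$ is $1$-Lipschitz and preserves norms. Therefore
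\[
\|\hat U_t\|\le5b_tR_t,\qquad
\|\hat U_t-U_t\|\le b_t\Big(4\varepsilon R_t+\lambda\sum_{s<t}\|\hat U_s-U_s\|\Big).
\]
By induction, $1+\sum_{s\le t}\|\hat U_s\|\le\Pi_t$ and $\sum_{s\le t}\|\hat U_s-U_s\|\le\varepsilon\Pi_t$. The first bound also holds for $U'$. Thus $\hat\Psi=\langle\phi(\hat U),f(X')\rangle$ satisfies
\[
|\hat\Psi|\le\lambda^2\Pi_r^2,\qquad|\hat\Psi-\Psi|\le\varepsilon\lambda^2\Pi_r^2 .
\]

\emph{Step 3: discrepancy.}
The list of all $6r$ rounded numbers determines $\hat U$, and hence $\hat\Psi$. There are at most $(729\varepsilon^{-9})^r$ lists. A triple $(x,y,z)$ produces a given list exactly when, for each $t$, the six numbers computed from the prescribed $\hat U_1,\dots,\hat U_{t-1}$ round to the prescribed values. This event is a cylinder intersection. Since $\varepsilon^{-9r}N^{-\mu/16}=N^{-\mu/160}\le\varepsilon$ and $N\le Z$, Lemma~\ref{lem:bns} gives
\[
\big|\bE[\Psi\mid\ip=0]-\bE[\Psi\mid\ip=1]\big|\le(2+729^rN)\,\varepsilon\lambda^2\Pi_r^2\le2\cdot729^rZ\varepsilon\lambda^2\Pi_r^2 .
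\]
Now average over $\omega$. By Lemma~\ref{lem:embed}(a) and the invariance of the law of $\omega$, the two conditional expectations become $\bE_\omega\Psi(B^\sigma,\omega)$ and $\bE_\omega\Psi(B^{\sigma'},\omega)$.

Sum over the at most $2Z$ steps of Lemma~\ref{lem:path} and average over $\xi,\zeta$. We have $\bE\Pi_r^2\le(1+5\lambda\sqrt{2d})^{2r}\le(9\lambda^2)^{2r}$. So the right side of \eqref{eq:kernel} is at most
\[
8Z^2\lambda^2(243\lambda^2)^{2r}\varepsilon\le Z^2(16\lambda)^{4r+2}\varepsilon .
\]
Averaging over the remaining weights proves \eqref{eq:delta}. Finally, as the labels are centered, $C(\theta)=\bE[y(\bE_\omega f_\theta(G,\omega)-\bE_\omega f_\theta(G',\omega))]$ for any fixed even lift $G'$. Minkowski's inequality gives the last claim.
\end{proof}

\section{Proofs for Section~\ref{sec:train}}

We use the Remez inequality of Brudnyi and Ganzburg \cite{bg}. If $V\subset\bR^D$ is a convex body, $E\subset V$ has positive measure, and $q$ is a real polynomial of degree at most $J$, then
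\begin{equation}\label{eq:remez}
\sup_V|q|\le\big(4D\operatorname{vol}V/\operatorname{vol}E\big)^J\sup_E|q| .
\end{equation}

\begin{lemma}\label{lem:flat}
For an $(M,p)$-analytic network, the following hold with probability at least $1-p-2\sqrt\delta$ over $\theta_0\sim\gamma$. The holomorphic extension exists at $\theta_0$, and
\[
\sup_{\|\theta-\theta_0\|\le\varrho}\|C(\theta)\|\le6M\delta^{1/4},\qquad\|\nabla C(\theta_0)\|_{\mathrm{op}}\le\bar\delta .
\]
\end{lemma}

\begin{proof}
For $\|u\|\le\varrho$, Cauchy--Schwarz gives $\bE\|C(\theta_0+u)\|\le\delta e^{\|u\|^2/2}\le2\delta$. So, except with probability $2\sqrt\delta$, the average of $\|C\|$ over the ball $V$ of radius $\varrho$ around $\theta_0$ is at most $\sqrt\delta$. In that case $\|C\|\le2\sqrt\delta$ on at least half of $V$.

Suppose also that the extension exists. Then $C$ is holomorphic and bounded by $M$ within radius $1/M$. Choose $J\ge0$ with $(8D)^J\le\delta^{-1/4}<(8D)^{J+1}$. Cauchy's estimates on complex lines show that on $V$ the Taylor polynomial of degree $J$ approximates $C$ within
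\[
2M(\varrho M)^{J+1}=2M(8D)^{-2(J+1)}\le2M\sqrt\delta .
\]
Apply \eqref{eq:remez} to the inner product of this polynomial with any unit vector. We get
\[
\sup_V\|C\|\le(8D)^J(2+2M)\sqrt\delta+2M\sqrt\delta\le6M\delta^{1/4}.
\]
A difference quotient with step $h=\varrho\delta^{1/8}$ bounds each directional derivative at $\theta_0$ by $12M\delta^{1/4}/h+2M^3h\le\bar\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
Assume the event of Lemma~\ref{lem:flat}. By \eqref{eq:convex}, $\calL\ge\calL_*-6\varrho M\delta^{1/4}$ on the ball of radius $\varrho$ around $(\theta_0,0)$. At the center, $\calL=\calL_*$.

Join the iterates by segments, and suppose that this path first reaches the boundary during step $T$. Truncate it there. Let $\eta_t\le1$ be the step sizes, with the last one shortened, and let $g_t$ be the gradients in the trained coordinates. The Hessian bound shows that step $t$ lowers $\calL$ by at least $\eta_t\|g_t\|^2/2$. Hence
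\[
\varrho^2\le\Big(\sum_t\eta_t\|g_t\|\Big)^2\le T\sum_t\eta_t\|g_t\|^2\le12\,T\varrho M\delta^{1/4}.
\]
So $T\ge(768M^2D^2\delta^{1/4})^{-1}>1/\bar\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gibbs}]
This is a free-energy barrier argument; compare \cite{bgj}. Let $\gamma'=\gamma\otimes\mathcal N(0,I_k)$, and let $\pi=e^{-\beta(\calL-\calL_*)}\gamma'$, without normalization.

Discard the starting points with $\beta\|C(\theta_0)\|^2>1$ or with $\calL\le\calL_*-1/\beta$. By \eqref{eq:convex} and Markov's inequality, their probability is at most $2\beta\delta^2$. At the remaining points, \eqref{eq:convex} gives $\beta(\calL-\calL_*)\le\beta\|a\|^2+\frac12$. The initial density with respect to $\gamma'$ is $(1+2\beta)^{k/2}e^{-\beta\|a\|^2}$. So the remaining initial measure is at most $e^{1/2}(1+2\beta)^{k/2}\pi$. By invariance, this domination persists at all times.

A trajectory as in the statement must visit $\Sigma=\{1/\beta\le\calL_*-\calL\le2/\beta\}$. On this set $|\langle a,C\rangle|\ge1/\beta$, so
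\[
\pi(\Sigma)\le e^2\beta^2\,\bE_{\gamma'}\langle a,C\rangle^2\le e^2\beta^2\delta^2 .
\]
A union bound over $T$ steps finishes the proof, since $2+e^{5/2}<15$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
As in \cite{abbesandon,parity}, we compare training with a process driven by noise alone. Let $R=3D/\delta$. Let $\mathcal A$ be the set of points of norm at most $R$ at which the conclusions of Lemma~\ref{lem:flat} hold. Then $\kappa:=\gamma(\mathcal A^c)\le p+3\sqrt\delta$. On $\mathcal A$ we have $|C|\le\bar\delta$ and $\|\bE[g_t\mid\theta_t]\|\le\bar\delta$, and Cauchy's estimate gives $\|g_t\|\le M^2$. Set $g_t=0$ outside $\mathcal A$. This does not change the first exit time.

Let the \emph{free chain} be \eqref{eq:sgd} with $g_t\equiv0$. It preserves $\gamma$. Let $g,g'$ be independent minibatch gradients at the current point. The likelihood ratio of one training step with respect to one free step has second moment
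\[
\bE\exp\big(\tfrac14\beta^2s^2\langle g,g'\rangle\big)\le1+\tfrac14\beta^2s^2\bar\delta^2+\tfrac1{16}\beta^4s^4M^8\le1+\frac{5s^2}{16\log R}.
\]
Here we used $e^x\le1+x+x^2$ for $|x|\le1$. Put $J=\lceil2s^{-2}\log R\rceil\le3s^{-2}\log R$. Over at most $J$ steps, the likelihood ratio has second moment at most $e$. By Cauchy--Schwarz, $\bP(\theta_t\notin\mathcal A)\le\sqrt{e\kappa}$ for $t\le J$.

For $t>J$, condition on $\theta_{t-J}=\theta\in\mathcal A$. After $J$ steps the free chain has law $\mathcal N(c\theta,(1-c^2)I)$, where $c=(1-s^2)^{J/2}\le1/R$. Its density with respect to $\gamma$ has second moment
\[
(1-c^4)^{-D/2}\exp\big(c^2\|\theta\|^2/(1+c^2)\big)\le e^2 .
\]
So it lies outside $\mathcal A$ with probability at most $e\sqrt\kappa$. The training chain does so with probability at most $e\kappa^{1/4}$. Sum over the possible first exit times.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
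Write $\omega^V$ and $\omega^W$ for the features of rows and variables. One layer \eqref{eq:mp} computes $S=\sum_{i,j}\omega^V_iA_{ij}\omega^W_j$. For two distinct examples, the difference of the values of $S$ is a multilinear polynomial in independent uniform variables, in which some product $\omega^V_i\omega^W_j$ has coefficient $\pm1$. The coefficient of this $\omega^V_i$ exceeds $\sqrt t$ in absolute value except with probability $2\sqrt t$. So the difference exceeds $t$ in absolute value except with probability $4\sqrt t$. For $t=(\epsilon/(16K^2))^2$, all $2K$ values are $t$-separated with probability at least $1-\epsilon/2$.

Use the Fourier readout \cite{rr}
\[
\phi(U)=d^{-1/2}(\cos\kappa U_j,\ \sin\kappa U_j)_{j\le d},\qquad\kappa=\sqrt{2\log 8K}/t .
\]
The Gram matrix $\mathsf G$ of the examples has unit diagonal. Its other entries have means $e^{-\kappa^2(S-S')^2/2}\le1/(8K)$. For a suitable $d=O(K^2\log(K/\epsilon))$, Hoeffding's inequality bounds all of them by $1/(4K)$ in absolute value, with probability at least $1-\epsilon/2$. Then the spectrum of $\mathsf G$ lies in $[\frac12,\frac32]$.

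Let $\mathbf y$ be the vector of labels. From $a_0=0$ with step size $1$, each step multiplies the residual by $I-\mathsf G/(2K)$. This gives the convergence rate, and also $\|a_t\|^2\le\mathbf y^\top\mathsf G^{-1}\mathbf y\le4K$.
\end{proof}

\section{Proofs for Section~\ref{sec:gap}}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
We may assume that $\epsilon\le\frac12$ and $\epsilon<(\obj(P)-\rel(P))/n_0$. Let $P$ have $m_0$ rows.

\emph{Step 1: a base of large girth.}
We follow the random sparsification of \cite{erdos,fv}. Take $h$ copies of each variable. Put $\eta=\epsilon^{n_0}$ and $T=\lceil8n_0/\eta\rceil$. Create $Th$ copies of each row. Each of them chooses one copy of each of its variables, uniformly and independently.

Given an assignment $x$ to the $n_0h$ variables, call a value \emph{popular} for $j$ if at least $\epsilon h$ copies of $j$ take it. Let $x^*_j$ be a cheapest popular value. Then the cost of $x$ is at least $h(c^\top x^*-\epsilon n_0)$. If $x^*$ violates a row of $P$, then $x$ violates each copy of that row independently with probability at least $\eta$. By the Chernoff bound it violates at least $\eta Th/2$ copies, except with probability $e^{-\eta Th/8}\le e^{-n_0h}$. There are $2^{n_0h}$ assignments, so with probability $1-o(1)$ this holds for all such $x$.

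The expected number of cycles of length $2j$ is at most $(m_0Th)^jn_0^jh^{-j}=(m_0Tn_0)^j$. For a small constant $c_0>0$, the expected number of cycles shorter than $c_0\log h$ is thus $o(h)$. The expected number of rows containing a variable of degree above $\Delta$ is at most $m_0Th\cdot n_0m_0T/\Delta$. This is at most $\eta Th/16$ for a large constant $\Delta$.

Delete all these rows, and one row from each short cycle. For large $h$, with positive probability the property of the second paragraph holds and fewer than $\eta Th/2$ rows are deleted. Fix such an outcome $B$. It has bounded degrees and girth at least $c_0\log h$. Whenever $x$ is feasible for $B$, the vector $x^*$ is feasible for $P$. Hence
\[
\obj(B)\ge h(\obj(P)-\epsilon n_0).
\]

\emph{Step 2: a lift attaining the relaxation.}
This is the graph cover interpretation of local relaxations \cite{vk}. The knapsack closure is a rational polytope, so it has a rational optimal point $\bar x$. For some integer $q\ge2$ and each row $i$, the point $\bar x$ is the average of a list of $q$ binary vectors satisfying row $i$. Give variable $j$ a list of $q$ bits with $q\bar x_j$ ones. For each nonzero $A_{ij}$, choose a bijection between the two lists that matches each vector to a bit equal to its $j$-th coordinate.

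Put these bijections on the corresponding edges of $B$. In the resulting $q$-lift, the listed bits form a feasible solution of cost $qh\rel(P)$. Let $G_1$ consist of $2h$ copies of this lift. It is an $N$-lift with $N=2qh$, and it is even because each permutation is repeated an even number of times. Let $G_0$ be the trivial $N$-lift.

Both programs have $n=2qn_0h^2$ variables, and (i) holds. Their optimal values differ, so Proposition~\ref{prop:rep} gives (ii). For (iii), note that $\log N=\Omega(\log n)$ and $\mu=\Omega(\log n/L)$. Lemma~\ref{lem:standard} with $\tau=\log n$ gives
\[
\log\bar\delta\le O(r\log n\log\log n)-\Omega\big(\log^2n/(Lr)\big),\qquad p\le n^{-\Omega(\log n)} .
\]
The negative term dominates when $Lr^2=o(\log n/\log\log n)$. The same computation bounds $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Write $\Gamma=\Gamma(\calC)$.

(ii) Choose $P\in\calC$ whose normalized gap is positive and at least $\Gamma-\epsilon/2$. Apply Theorem~\ref{thm:gap} with accuracy $\epsilon/2$. Both resulting programs lie in $\calC$. Their centered labels are $\pm y$ with $(\Gamma-\epsilon)/2\le y\le1$. Proposition~\ref{prop:rep}, with $a=y$, gives a network of error at most $\epsilon$. On the other hand $\calL_*=y^2/2$. By Theorem~\ref{thm:gd}, the squared error stays above $y^2-2\bar\delta$ for $1/\bar\delta$ steps.

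(i) Let every variable occur in at most $\Delta$ rows. That such linear programs can be approximated locally is known \cite{kmw}; we give the short argument needed here. For a covering program, let
\[
\psi(x)=c^\top x+\sum_i(b_i-A_ix)_+,\qquad x\in[0,1]^n .
\]
A violated row can be repaired by raising its variables, at a cost no larger than the violation and without harming other rows. So $\min\psi=\rel$. For a packing program, use $(A_ix-b_i)_+$ and lower the variables.

The function $\psi$ is convex and $(1+\Delta)\sqrt n$-Lipschitz, and its domain has diameter $\sqrt n$. Run $J$ steps of the projected subgradient method from $0$, with step size $1/((1+\Delta)\sqrt J)$. The average iterate $\bar x$ satisfies
\[
0\le\psi(\bar x)-\rel\le(1+\Delta)n/\sqrt J\le\epsilon n/2
\]
for a suitable constant $J$. Each step takes two layers \eqref{eq:mp}. Hence $\psi(\bar x)=\sum_v\psi_v$, where the numbers $\psi_v$ are computed by a constant number $L$ of layers whose maps do not depend on $n$.

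Only finitely many neighborhoods of radius $L$ occur, and $\tanh$ perceptrons can interpolate any map on a finite set. So at a sufficiently large constant width, some weights give different states to any two rows, or two variables, with different values $\psi_v$. The states are analytic in the weights, so almost all weights do this; compare \cite{amir}.

Append one more $\tanh$ layer, with the width at least the number of neighborhoods. Ridge functions of $\tanh$ span all functions on a finite set. So almost surely this layer sends distinct states to linearly independent vectors. Pool rows and variables separately, and divide by $n$. Apply a square Gaussian matrix $W_1$, and let $\phi$ be the identity. Then $\psi(\bar x)/n$ and the constant $1$ are both linear functions of $f_\theta$, with coefficients depending only on $\theta$.

Let $\bar y\in[-1,1]$ be the mean subtracted from the labels. There is thus a vector $a^*$ with
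\[
\langle a^*,f_\theta\rangle=\psi(\bar x)/n+\Gamma/2-\bar y .
\]
Since $0\le\obj-\rel\le\Gamma n$, its error on every instance is at most $\Gamma/2+\epsilon/2$. With probability at least $1-\epsilon$, both $\|a^*\|$ and $\|f_\theta\|$ are at most a constant $R\ge1$ that is independent of $n$ and of the dataset. The loss is then convex and $R^2$-smooth in $a$. Gradient descent from $0$ with step size $R^{-2}$ satisfies $\calL(a_T)\le\calL(a^*)+R^4/(2T)$. Taking $T\ge4R^4/\epsilon^2$ gives error at most $\Gamma/2+\epsilon$.
\end{proof}

\end{document}
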